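# Excludability with Imperfect Monitoring and Short Recall

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask what a player must observe, and for how long he must remember it, in order to exclude a closed set against an opponent of bounded computational capacity. For every finite signalling structure of the excluding player, we characterize the closed sets that are excludable against automata. They coincide with those excludable against bounded-recall strategies. When signals are deterministic, each such set can be excluded with high probability against any pure $k$-recall strategy by a mixture of pure strategies with recall $O(k)$. Under perfect monitoring one pure strategy suffices, and every closed set falls into one of three geometric classes: the recall needed is at most logarithmic, linear, or at least exponential in $k$.

## 1 Introduction

Blackwell (1956) proved that in a repeated game with vector payoffs every closed convex set is approachable by player 1 or excludable by player 2. The alternative fails for non-convex sets. Lehrer and Solan (2003) found that it returns when player 1 has bounded recall: player 2 can then exclude a closed set exactly when it has no convex approachable subset. For automata they obtained a partial result, and they left open whether the two restrictions lead to the same excludable sets.

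Their excluding player has no limitations of his own. He sees every action, so he knows the memory of a bounded-recall opponent, and he searches through an infinite list of replies. In this paper we ask how much of this power he needs.

We first let player 2 observe only signals. Call a set *defensible* if player 1 can fix the visible part of his reaction to each mixed action so that, however player 2 divides his time among mixed actions, some choice of the invisible part puts the average payoff in the set. We prove that a closed set is excludable against automata, or against bounded-recall strategies, if and only if it is not defensible. The case of perfect monitoring settles the question of Lehrer and Solan.

We then bound the recall of player 2 as well. Here we assume that signals are deterministic and that player 1 uses a pure $k$-recall strategy, or a mixture of such strategies. A closed set that is not defensible can then be excluded, with high probability, by a mixture of pure strategies with recall $Ck$. The constant $C$ depends on the game and the set. The linear order is optimal whenever the set meets every closed convex set that player 2 could approach under perfect monitoring.

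This contrasts with scalar zero-sum games. There a subexponential advantage in recall (Lehrer, 1988), or in automaton size (Ben-Porath, 1993), is asymptotically worthless. With a non-convex target, a constant factor can decide the game.

The difficulty is that a bounded-recall player has no private memory. To count, he must vary his actions, and this disturbs the opponent whom he is trying to control. We hide the counter in random words. A combinatorial lemma then provides a state of the opponent at which cycles of all the required kinds, and of nearly equal lengths, occur with polynomial probability.

The closest work on signals concerns convex targets and unrestricted opponents (Perchet, 2011; Mannor, Perchet and Stoltz, 2014). We take from it the notions of flag and set-valued payoff, and the use of calibrated forecasts. Storing information in one's own actions is an established device (Lehrer, 1988; Lehrer and Solan, 2009; Peretz, 2012). The nested words in Lemma 2 are a variant of those of Zimin (1984), and Lemma 3 adapts the random periodic strategies of Lehrer (1988) and Ben-Porath (1993).

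## 2 The Model and the Main Results

### 2.1 Repeated games with vector payoffs and signals

The action sets $I$ and $J$ are finite, with at least two elements each. The payoffs are $m_{i,j}\in\mathbb R^d$, extended bilinearly to mixed actions. In the proofs we rescale so that $\|m_{i,j}\|\le1$ in the Euclidean norm. The average payoff over the first $n$ stages is $\bar x_n$. We write $d(A,B)$ for the infimum of the distances between points of $A$ and points of $B$. Throughout, $F$ is a nonempty closed set.

Player 1 observes both actions. Player 2 observes his own action $j_t$ and a signal $s_t$, drawn from a distribution $\psi_{i_t,j_t}$ on a finite set $S$.

Signals are *deterministic* if each $\psi_{i,j}$ is a point mass. They *reveal payoffs* if $(j_t,s_t)$ determines $m_{i_t,j_t}$. *Perfect monitoring* is the case $s_t=i_t$.

Put $H(q)=\{m_{p,q}:p\in\Delta(I)\}$. By Blackwell (1956), a closed convex set is approachable by player 1 if and only if it meets $H(q)$ for every $q\in\Delta(J)$. In that case player 1 can make the expected distance from $\bar x_n$ to the set tend to zero, uniformly over the strategies of player 2. "Approachable by player 2" always refers to the symmetric notion under perfect monitoring.

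### 2.2 Bounded-capacity strategies and excludability

An *automaton* has finitely many states and an initial distribution. It plays a mixed action that depends on its state, and draws its next state from a distribution that depends on the state and the pair of actions. It is *deterministic* if all these distributions are point masses.

A *$k$-recall strategy* chooses a mixed action as a function of the player's observations in the last $k$ stages, starting from a given initial memory. It does not depend on the stage number. It is *pure* if it never randomizes. A $k$-recall strategy of player 1 is an automaton with $|I\times J|^k$ states.

**Definition 1** The set $F$ is *excludable against automata* (resp. *against bounded-recall strategies*) if there are $\varepsilon>0$ and a strategy of player 2 such that, against every automaton (resp. bounded-recall strategy) of player 1,
$$\liminf_{n\to\infty} d(\bar x_n,F)\ge\varepsilon\quad\text{almost surely.}$$

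Under perfect monitoring this is equivalent to the definition of Lehrer and Solan (2003).

When the signals and both machines are deterministic, the play is eventually periodic, and $\bar x_n$ has a limit $x_\infty$.

**Definition 2** Let signals be deterministic. We denote by $R_{F,\varepsilon}(k)$ the least $l\ge1$ such that some mixture of pure $l$-recall strategies of player 2 gives $P(d(x_\infty,F)\ge\varepsilon)\ge\frac12$ against every pure $k$-recall strategy of player 1. If there is no such $l$, it is infinite.

### 2.3 Defensible sets

The *flag* of $p\in\Delta(I)$ is
$$\varphi(p)=\Big(\sum_i p_i\psi_{i,j}\Big)_{j\in J}\in\mathbb R^{J\times S}.$$
Let $\Phi=\varphi(\Delta(I))$. The payoffs compatible with a mixed action $q$ and a flag $f\in\Phi$ form the compact convex set
$$H(q,f)=\{m_{p,q}:\ p\in\Delta(I),\ \varphi(p)=f\}.$$

The fibers of a linear map on a polytope are Lipschitz in the Hausdorff metric (Walkup and Wets, 1969). Hence $H$ is uniformly continuous on $\Delta(J)\times\Phi$. By linearity, for all convex weights $(\alpha_c)$,
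$$\sum_c\alpha_cH(q,f_c)\subseteq H\Big(q,\sum_c\alpha_cf_c\Big).\tag{1}$$

**Definition 3** A function $f:\Delta(J)\to\Phi$ *defends* $F$ if
$$F\cap\sum_{a=1}^r\lambda_aH(q_a,f(q_a))\ne\emptyset$$
for every $r$, all $q_1,\dots,q_r\in\Delta(J)$, and all convex weights $\lambda$. The set $F$ is *defensible* if some function defends it.

**Example 1** Let $I=\{0,1\}^2$, $J=\{0,1\}$, and
$$m_{(i',i''),j}=\Big(\frac{39i'+i''}{40},\,j\Big),\qquad F=\{x:\sin(8\pi\|x\|^2)\le0\}.$$
On a segment of length $z$, the function $\|x\|^2$ covers an interval of length at least $z^2/4$.

Suppose that the signal is $i'$. For any $f$, the combinations in Definition 3 that use the two pure actions of player 2 are horizontal segments of length $1/40$. Their left ends trace a segment from the bottom of the unit square to its top, so the sine equals 1 at one of these ends. Along the corresponding horizontal segment its argument changes by less than $\pi/2$, so that segment misses $F$. Thus $F$ is not defensible.

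If the signal is $i''$, every combination is a segment of length $39/40$, and therefore meets $F$. Now $F$ is defensible.

No signal makes $F$ excludable against an unrestricted opponent. By alternating ever longer runs of $(0,0)$ and $(1,1)$, he repeatedly brings $\bar x_n$ arbitrarily close to the unit circle, which lies in $F$. Note also that a closed convex set approachable by player 2 meets both vertical sides of the square, and hence meets $F$.

The next lemma reduces the choices of player 2 to a finite list.

**Lemma 1** *Suppose that $F$ is not defensible. There are $\varepsilon\in(0,1]$, fully mixed actions $q_1,\dots,q_r$, and an integer $D$ with the following property. Let $\Lambda$ be the set of convex weights $\lambda$ for which every $D\lambda_a$ is a positive integer. For every $f\in\Phi^r$ there is $\lambda\in\Lambda$ such that*
$$G(\lambda,f):=d\Big(\sum_a\lambda_aH(q_a,f_a),F\Big)\ge8\varepsilon .$$

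**Proof.** Let $(q_a)_{a\ge1}$ be a dense sequence of fully mixed actions. Put $\gamma_r=\min_{f\in\Phi^r}\max_\lambda G(\lambda,f)$, where the maximum is over all convex weights on $\{1,\dots,r\}$.

Suppose that $\gamma_r=0$ for all $r$. A diagonal subsequence of minimizers yields flags $(f_a)_{a\ge1}$ such that every finite convex combination of the sets $H(q_a,f_a)$ meets $F$. For each $q$, choose $f(q)$ so that $(q,f(q))$ is in the closure of $\{(q_a,f_a):a\ge1\}$. Since $H$ is continuous and $F$ is closed, $f$ defends $F$, a contradiction.

Hence $\gamma_r>0$ for some $r$. Take $\varepsilon=\min\{1,\gamma_r/9\}$. The function $G$ is 1-Lipschitz in $\lambda$ for $\|\cdot\|_1$, so it suffices to choose $D$ for which $\Lambda$ is $\varepsilon$-dense in that norm. ∎

### 2.4 The Main Results

Our first result describes what player 2 must observe.

**Proposition 1** *For every finite signalling structure and every closed set $F$, the following are equivalent.*

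*(a) $F$ is excludable against automata.*

*(b) $F$ is excludable against bounded-recall strategies.*

*(c) $F$ is not defensible.*

**Corollary 1** *If signals reveal payoffs, $F$ is excludable against automata if and only if it contains no convex set approachable by player 1. If there is only one signal, $F$ is excludable against automata if and only if it is disjoint from some $H(q)$.*

**Proof.** In the first case each $H(q,f)$ is a single point. Thus $F$ is defensible exactly when it contains the closed convex hull of some selection of points $y(q)\in H(q)$, $q\in\Delta(J)$. Blackwell's condition gives the claim. In the second case $H(q,f)=H(q)$, and $\sum_a\lambda_aH(q_a)\supseteq H(\sum_a\lambda_aq_a)$. ∎

Our second result bounds the time for which he must remember.

**Proposition 2** *Suppose that signals are deterministic and that $F$ is not defensible. There are $\varepsilon,C>0$ such that for every $M\ge2$ player 2 has a mixture of pure strategies with recall at most $C\log M$ that guarantees*
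$$P\big(d(x_\infty,F)\ge\varepsilon\big)\ge1-1/M$$
*against every deterministic automaton with at most $M$ states.*

*If signals also reveal payoffs, a single pure strategy with this recall guarantees $d(x_\infty,F)\ge\varepsilon$ against all these automata.*

**Corollary 2** *Suppose that signals are deterministic, that $F$ is not defensible, and that $F$ meets every closed convex set approachable by player 2. Then $R_{F,\varepsilon}(k)=\Theta(k)$ for every sufficiently small $\varepsilon>0$.*

**Proof.** The upper bound is Proposition 2 with $M=|I\times J|^k$.

The closed set $F'=\{x:d(x,F)\ge\varepsilon\}$ contains no convex set approachable by player 2. Player 1 observes the actions, so Proposition 2 applies to $F'$ with the roles exchanged. It gives him a pure strategy with recall at most $C'l$ that ensures $x_\infty\notin F'$ against every deterministic automaton with $|J\times S|^l$ states. These include all pure $l$-recall strategies of player 2. Hence $R_{F,\varepsilon}(k)>k/C'$. ∎

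Corollary 2 applies to Example 1 with the signal $i'$. Under perfect monitoring we can treat all closed sets.

**Proposition 3** *Assume perfect monitoring. For every closed $F$ and every sufficiently small $\varepsilon>0$, the following hold as $k\to\infty$.*

*(i) If $F$ is disjoint from a closed convex set approachable by player 2, then $R_{F,\varepsilon}(k)=O(\log k)$.*

*(ii) If $F$ contains a convex set approachable by player 1, then $R_{F,\varepsilon}(k)\ge e^{ck}$ for some $c>0$.*

*(iii) In all other cases, $R_{F,\varepsilon}(k)=\Theta(k)$.*

## 3 Excludability

### 3.1 Excludability against automata

Here we prove that (c) implies (a) in Proposition 1. That (a) implies (b) is immediate.

Take the data of Lemma 1. At a stage $t$ in which player 2 uses $q_a$, let $\xi_t\in\mathbb R^{J\times S}$ have the entry $1/q_a(j_t)$ at $(j_t,s_t)$ and zeros elsewhere. If player 1 uses $p$ at that stage, then $\xi_t$ has conditional mean $\varphi(p)$.

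Player 2 plays in blocks. Block $n$ has a weight $\lambda^n\in\Lambda$, with $\lambda^1$ arbitrary. In it he plays $q_a$ for $nD\lambda^n_a$ consecutive stages, for $a=1,\dots,r$ in turn. We call these *$a$-stages*. Let $f^n_a$ be the point of $\Phi$ nearest to the average of $\xi_t$ over the $a$-stages of the first $n$ blocks. The weight is updated as follows.

- If $G(\lambda^n,f^n)\ge7\varepsilon$, then $\lambda^{n+1}=\lambda^n$.
- Otherwise, $\lambda^{n+1}$ is chosen so that $G(\lambda^{n+1},f^n)\ge8\varepsilon$.

Fix an automaton. Let $p_\omega$ be its mixed action in state $\omega$, and let $P_a$ be its transition matrix against $q_a$. Since the $q_a$ are fully mixed, the matrices $P_a$ have their positive entries in the same places. They therefore have the same recurrent classes, and almost surely the state $\omega_t$ enters one such class $E$ and stays there.

Let $p_a^E$ be the mean of $p_\omega$ under the invariant distribution of $P_a$ on $E$. By irreducibility, the Poisson equation
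$$p_\omega-p_a^E=u_a(\omega)-(P_au_a)(\omega),\qquad\omega\in E,$$
has a solution $u_a$. Sum it over the $a$-stages of the first $n$ blocks that follow the entry into $E$. The right side becomes a martingale with bounded increments, plus $O(n)$ bounded terms from the ends of the runs. The number of $a$-stages is of order $n^2$. By the strong law for martingales, the average of $p_{\omega_t}$ over the $a$-stages converges almost surely to $p_a^E$.

By the same law, $f_a^n\to f_a:=\varphi(p_a^E)$, and the average payoff over the $a$-stages converges to $m_{p_a^E,q_a}\in H(q_a,f_a)$.

From some block on, $|G(\lambda,f^n)-G(\lambda,f)|<\varepsilon/2$ for all $\lambda\in\Lambda$. After that block the weight changes at most once, and its final value $\lambda$ satisfies $G(\lambda,f)\ge7\varepsilon$. The length of a block is negligible compared with the time before it, so
$$\bar x_n\longrightarrow\sum_a\lambda_am_{p_a^E,q_a}.$$
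This point is at distance at least $7\varepsilon$ from $F$. ∎

### 3.2 Excludability against bounded-recall strategies

Here we prove that (b) implies (c), which completes the proof of Proposition 1. We need two tools.

**Frames.** Name two actions of a player 0 and 1. For integers $h\ge b\ge6$, a *frame* is a word of $\ell=b(h+1)$ of his actions. It consists of $b$ zeros followed by $h$ *groups*, each of which has length $b$ and begins and ends with 1. The $b-2$ inner positions of a group are *free*. The proportion of non-free positions is at most $3/b$.

In a concatenation of frames, $b$ consecutive zeros occur only at the start of a frame. Thus a player with recall $2\ell$ who plays frames, and whose initial memory consists of two frames, always knows his position in the current frame. He also remembers that frame so far, and the whole of the preceding one.

**Calibration** (Foster and Vohra, 1998; for this form see Mannor and Stoltz, 2010). For every $\delta>0$ there is a finite set $Q\subset\Delta(J)$ and a randomized rule that chooses forecasts $\hat q_t\in Q$ from past forecasts and past actions of player 2, with the following property. For all sufficiently large $n$, uniformly over the strategies of player 2,
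$$\mathbf E\sum_{q\in Q}\Big\|\frac1n\sum_{t\le n}\mathbf 1_{\{\hat q_t=q\}}(e_{j_t}-q)\Big\|_1\le\delta.\tag{2}$$
Here $e_j$ is the point mass at $j$, and player 2 does not see the current forecast.

Suppose that $f$ defends $F$. Fix a strategy $\tau$ of player 2 and $\delta>0$. We construct a bounded-recall strategy under which $\liminf d(\bar x_n,F)\le8\delta$ with positive probability. Since $\tau$ and $\delta$ are arbitrary, (b) then fails.

Take $h=b\ge\max\{6,1/\delta\}$ such that (2) holds for $n=b-2$. A *selection* is a family $\mathbf p=(p_q)_{q\in Q}$ of mixed actions with $\varphi(p_q)=f(q)$. The strategy $\sigma_{\mathbf p}$ plays frames. In the free positions of each group it runs the forecasting rule afresh and plays $p_{\hat q_t}$.

The forecasts are private and are discarded at the end of the group. By Kuhn's theorem, the play within a group is equivalent to a behavior strategy that depends only on the action pairs of that group. Hence $\sigma_{\mathbf p}$ is equivalent to a $2\ell$-recall strategy.

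Let $\mu_n\in\Delta(Q)$ be the empirical distribution of the forecasts up to stage $n$. Almost surely,
$$\limsup_n\Big\|\bar x_n-\sum_{q\in Q}\mu_n(q)\,m_{p_q,q}\Big\|\le7\delta.\tag{3}$$
Indeed, deleting the non-free stages changes the average by at most $6\delta+o(1)$. Replacing $i_t$ by $p_{\hat q_t}$ changes it by $o(1)$. Replacing $j_t$ by $\hat q_t$ then changes the average in each group by at most the calibration error of that group. These errors are bounded and have conditional means at most $\delta$, so the strong law for martingales gives (3).

Now observe that the joint law of the forecasts, the actions of player 2 and the signals does not depend on $\mathbf p$. The forecasting rule and $\tau$ use only these variables. At a free stage, the conditional law of the signal is the $j_t$-component of $f(\hat q_t)$. At any other stage, the action of player 1 is predetermined.

Cover $\Delta(Q)$ by finitely many $\|\cdot\|_1$-balls of radius $\delta$. With positive probability $\mu_n$ visits one particular ball infinitely often. By the preceding paragraph, the same ball serves for all selections. Let $\mu$ be its center. Since $f$ defends $F$, some selection satisfies $\sum_q\mu(q)m_{p_q,q}\in F$. By (3), the corresponding $\sigma_{\mathbf p}$ is the required strategy. ∎

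### 3.3 Excludability with short recall

Here we prove Proposition 2. Take the data of Lemma 1 and put $B=\lceil8r/\varepsilon\rceil$. Define words over $\{1,\dots,r\}$ by letting $U_0$ be empty and
$$U_n=U_{n-1}\,1^{B^n}\,U_{n-1}\,2^{B^n}\cdots U_{n-1}\,r^{B^n}\,U_{n-1},$$
where exponents denote repetition. Since $B\ge2(r+1)$, induction gives $|U_n|\le2rB^n$.

A word of length $L$ has $L+1$ *cuts*: its two ends and the places between consecutive letters. A *factor* is the part between two cuts.

**Lemma 2** *Suppose that $(1+1/r)^N>M$, and color the cuts of $U_N$ with $M$ colors. There are a color $\omega$, a level $1\le n\le N$, and factors $v_1,\dots,v_r$ such that, for every $a$, both ends of $v_a$ have color $\omega$, and $v_a$ consists of the run $a^{B^n}$ and at most $\varepsilon B^n/2$ further letters.*

**Proof.** Each copy of $U_n$ in the recursive construction contains $r+1$ copies of $U_{n-1}$. Suppose that, for some copy of some $U_n$, one color appears in all $r+1$. For each $a$, choose cuts of that color in the copies immediately before and after the run $a^{B^n}$. The factor between them has at most $2|U_{n-1}|\le\varepsilon B^n/2$ further letters, as required.

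Otherwise, every color always appears in at most $r$ of the $r+1$ copies. A copy of $U_0$ has one cut. By induction and double counting, every copy of $U_n$ carries at least $(1+1/r)^n$ colors. For $n=N$ this is impossible. ∎

**Proof of Proposition 2:** Let $N$ be the least integer with $(1+1/r)^N>M$, and let $L=|U_N|$. Then $N=O(\log M)$, so $L$ is bounded by a power of $M$. The frame length $\ell$ is chosen in Step 4. All constants, and all exponents of $M$, are independent of $M$, of $\ell$ and of the automaton.

**Step 1: Labels.** Choose $\delta\in(0,\varepsilon/2]$ so that, for every $a$, the Hausdorff distance between $H(q_a,f)$ and $H(q_a,f')$ is at most $\varepsilon/2$ whenever $\|f-f'\|\le3\delta$. Let $\Phi_0$ be a finite $\delta$-net of $\Phi$.

A *random frame of type $a$* is a frame of player 2 whose free positions are drawn independently from $q_a$. When a frame of type $a$ is played, compute $\xi_t$ at all its stages by the formula of Section 3.1. The *label* of the frame is $(a,f)$, where $f\in\Phi_0$ is nearest to the average of these vectors, with ties broken by a fixed order. Player 2 can compute the label. The frame is *faithful* if its average payoff is within $\varepsilon$ of $H(q_a,f)$.

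At the free positions, $\xi_t-\varphi(i_t)$ and $m_{i_t,j_t}-m_{i_t,q_a}$ are bounded martingale differences. Fix $b$ so large that the other positions contribute at most $\delta/2$ to the norm of either average. By Azuma's inequality, both averages have norm at most $\delta$, except with probability exponentially small in $\ell$.

When they do, let $\bar p$ be the empirical distribution of the actions of player 1 in the frame. Then $\|f-\varphi(\bar p)\|\le3\delta$, and the average payoff is within $\delta$ of $H(q_a,\varphi(\bar p))$. So the frame is faithful. Thus, from any state of the automaton,
$$P(\text{a random frame is not faithful})\le\beta:=c_1e^{-\ell/c_1}.\tag{4}$$

For a distribution $\nu$ over labels, define the convex set
$$E(\nu)=\sum_{a,f}\nu(a,f)H(q_a,f).$$
Distances between label distributions are taken in $\|\cdot\|_1$, for which $E$ is 1-Lipschitz in the Hausdorff metric. Let $Y_a$ be a finite $\varepsilon$-net of the distributions on $\{a\}\times\Phi_0$.

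A *target* is a distribution $\nu=\sum_a\lambda_a\nu_a$, with $\lambda\in\Lambda$ and $\nu_a\in Y_a$, such that $d(E(\nu),F)\ge8\varepsilon$. There are finitely many targets. By (1) and Lemma 1, for every choice of $\nu_1,\dots,\nu_r$ some $\lambda$ yields a target.

**Step 2: Closing a cycle.** A *plan* is a triple $(u,v,\nu)$, where $u$ is a prefix of $U_N$, $v$ is a concatenation of $D$ nonempty factors of $U_N$, and $\nu$ is a target. The number of plans is $O((L+1)^{2D+1})$.

To *execute* a plan is to play independent random frames whose types spell $uv$. The execution *succeeds* if

- the automaton is in the same state after $uv$ as after $u$, and
- the empirical distribution of the labels along $v$ is within $3\varepsilon$ of $\nu$.

We claim that, for every deterministic automaton with at most $M$ states and every starting state $\omega_0$,
$$P(\text{the execution of a uniformly chosen plan succeeds})\ge M^{-c_2}.\tag{5}$$

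To see this, play independent random frames whose types spell $U_N$, starting from $\omega_0$. Color each cut by the state of the automaton at that moment. For every realization, Lemma 2 provides $\omega$, $n$ and $v_1,\dots,v_r$. At least a proportion $1-\varepsilon/2$ of the labels along $v_a$ have type $a$, so their distribution is within $2\varepsilon$ of some $\nu_a\in Y_a$.

Record $\omega$, $n$, the end cuts of the $v_a$, and the $\nu_a$. The number of possible records is at most
$$\theta^{-1}:=MN(L+1)^{2r}\prod_a|Y_a|.$$
Fix a record that has probability at least $\theta$, and let $u$ be the prefix that ends where $v_1$ begins. Then random frames spelling $u$ lead from $\omega_0$ to $\omega$ with probability at least $\theta$.

The frames in $v_a$ are independent of the earlier ones. Hence, with probability at least $\theta$, random frames spelling $v_a$ lead from $\omega$ back to $\omega$ and have a label distribution within $2\varepsilon$ of $\nu_a$.

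Choose $\lambda$ so that $\nu=\sum_a\lambda_a\nu_a$ is a target, and put
$$v=v_1^{D\lambda_1}\cdots v_r^{D\lambda_r}.$$
When $(u,v,\nu)$ is executed, all $D+1$ parts behave as just described with probability at least $\theta^{D+1}$. The $D$ factors of $v$ have lengths between $B^n$ and $(1+\varepsilon/2)B^n$, so the vector of their relative lengths is within $\varepsilon$ of the uniform one in $\|\cdot\|_1$. The label distribution along $v$ is then within $3\varepsilon$ of $\nu$, and the execution succeeds.

Both $\theta^{-1}$ and the number of plans are bounded by powers of $M$, so (5) follows.

**Step 3: A machine that searches for a cycle.** Let $A_M$ be the number of deterministic automata on the state set $\{1,\dots,M\}$. Since $\log A_M=O(M\log M)$, there is an integer $K$, bounded by a power of $M$, such that
$$\big(1-\tfrac12M^{-c_2}\big)^K\le\frac1{3MA_M}.\tag{6}$$

Draw $K$ plans independently and uniformly, one for each of $K$ *trials*. In a trial with plan $(u,v,\nu)$, the machine plays frames spelling $u$, and then makes repeated passes through $v$. After each pass it checks whether the label distribution of that pass is within $3\varepsilon$ of $\nu$. If it is not, the machine starts the next trial. Trial $K$ is followed by trial 1.

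A *mode* consists of the trial number, the position in $uv$, and the label counts in the current pass. We add one mode whose successor is always the start of trial 1. The number of modes is at most a number $W$ that is bounded by a power of $M$.

Before the game, attach to each mode an independent random frame of the type prescribed by its position (type 1 for the added mode). The machine plays this same frame whenever it is in that mode. The mode and the resulting label determine the next mode.

Fix an automaton. When a trial is entered for the first time, its plan and frames are independent of the past. The modes visited along $u$ and in the first pass through $v$ are distinct. This part of the play is therefore an execution of a uniformly chosen plan, and (5) applies conditionally on the past.

If the execution succeeds, the state and the mode at the end of the first pass equal those at its start. The pass then repeats forever. By (6), with probability at least $1-1/(3M)$ the machine *settles*, that is, stays forever in one trial.

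**Step 4: Recall and payoff.** Let $\rho=\max_{a,j}q_a(j)<1$. At least half the positions of a frame are free, so two given modes receive the same frame with probability at most $\rho^{\ell/2}$. By (4), we can choose $\ell=O(\log M)$ such that
$$W^2\rho^{\ell/2}\le\frac1{3M},\qquad WM\beta\le\frac{M^{-c_2}}{3M}.\tag{7}$$
Then, with probability at least $1-1/M$, all of the following hold:

- distinct modes have distinct frames;
- the frame of every mode is faithful from every state of the automaton;
- the machine settles.

When the frames are distinct, the machine is a pure $2\ell$-recall strategy. The actions in the preceding frame identify the preceding mode. Together with the signals they give its label, and hence the current mode. The initial memory consists of two copies of the frame of the added mode, with arbitrary signals. When the frames are not distinct, player 2 plays a constant action.

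Suppose that the machine settles in a trial with target $\nu$, and that the frames of this trial are faithful. The average payoff of every pass is within $\varepsilon+3\varepsilon$ of $E(\nu)$. Since $E(\nu)$ is convex, so is $x_\infty$. Hence $d(x_\infty,F)\ge4\varepsilon$, which proves the first assertion.

**Step 5: A single pure strategy.** If signals reveal payoffs, player 2 can recognize an unfaithful frame. Modify the machine so that it also starts the next trial after such a frame. No new modes are needed, and now settling alone implies $d(x_\infty,F)\ge4\varepsilon$.

By (4), (5) and (7), a trial entered for the first time is never left with conditional probability at least $M^{-c_2}-W\beta\ge\frac12M^{-c_2}$. By (6), the probability that the machine fails to settle against at least one of the $A_M$ automata is at most $1/(3M)$. The probability that two frames coincide is also at most $1/(3M)$. So some realization has distinct frames and settles against all these automata. ∎

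### 3.4 The three orders of recall

Here we assume perfect monitoring and prove Proposition 3. The next lemma shows that a convex set can be approached against a far larger opponent.

**Lemma 3** *Let $Z$ be a closed convex set approachable by player 1, and let $\varepsilon>0$. There is $c>0$ such that for all large $k$ player 1 has a mixture of pure $k$-recall strategies that guarantees $P(d(x_\infty,Z)\le\varepsilon)\ge\frac34$ against every deterministic automaton of player 2 with at most $\exp(e^{ck})$ states.*

**Proof.** By Blackwell's condition we may intersect $Z$ with the unit ball. Choose $b\ge\max\{6,16/\varepsilon\}$ and a mixture $\pi$ of pure strategies in the $(b-2)$-stage game that guarantees $\mathbf E\,d(\bar x_{b-2},Z)\le\varepsilon/4$. Put
$$h=\lfloor k/(2b)\rfloor-1,\qquad g=\lfloor h/b\rfloor,\qquad T=2^g.$$

Player 1 plays frames with $h$ groups. The first $g$ groups spell the number of the frame modulo $T$, one binary digit per group. For each number and each remaining group, he draws in advance an independent strategy from $\pi$, and he follows it in the free positions of that group. Every realization is a pure strategy with recall $2\ell\le k$.

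Fix the state of the automaton at the start of a cycle of $T$ frames. For each drawn strategy, consider the distance from $Z$ of the average payoff in the stages where it is followed. There are at least $T$ such distances. They lie in $[0,2]$ and have conditional means at most $\varepsilon/4$. By Azuma's inequality, their mean exceeds $\varepsilon/2$ with probability at most $\exp(-T\varepsilon^2/128)$.

Choose $c$ so that $T\ge e^{2ck}$ for large $k$. By a union bound, with probability at least $3/4$ the mean is at most $\varepsilon/2$ for all starting states simultaneously, and hence in every cycle of the play. The remaining stages have proportion at most $4/b$, so they change the average payoff by at most $8/b\le\varepsilon/2$. The lemma follows from the convexity of $Z$. ∎

**Proof of Proposition 3:** In case (i), let $Z$ be a compact convex set that is approachable by player 2 and disjoint from $F$, and let $\varepsilon\le d(Z,F)/2$. Apply Lemma 3 with the roles exchanged. A large recall $l$ suffices once $\exp(e^{cl})\ge|I\times J|^k$, and this holds for some $l=O(\log k)$.

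In case (ii), apply Lemma 3, with $\varepsilon/2$, to a closed convex subset of $F$ approachable by player 1. Suppose that $|I\times J|^l\le\exp(e^{ck})$. By averaging, against any mixture of pure $l$-recall strategies some pure $k$-recall strategy gives $P(d(x_\infty,F)\ge\varepsilon)\le\frac14$. Hence $R_{F,\varepsilon}(k)>e^{ck}/\log|I\times J|$, which gives the claim with a smaller $c$.

In case (iii), $F$ is not defensible, by Proposition 1 and Corollary 1. The claim follows from Corollary 2. ∎
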